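# Near-Minimal Canonical Models for Mixed Policy Scopes in Sequential Diagrams with Pairwise Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that compares treatment regimens with different scopes needs one causal model that explains all of them. Canonical models make this possible with finitely many exogenous states, but the known bound gives every confounder about as many states as there are entries in the largest table of its c-component. We determine when this many states are necessary. We consider diagrams in which each confounder has two children and, within a c-component, each variable has the earlier variables and their parents among its own parents. All observed variables take $d$ values, private noise is unrestricted, and all interventional distributions must be reproduced exactly. Let $U$ confound $A$ with a later variable, inside a maximal c-component $\boldsymbol D$. If a bidirected path running backwards from $A$ reaches a variable that is confounded with two later variables, then $U$ needs $d^{|Pa(\boldsymbol D)|}$ states, up to logarithmic factors. Otherwise it needs only $\Theta(d^{|Pa(A)|})$ states. The constants depend on the diagram.

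## 1 Introduction

A combination therapy prescribes some treatments and leaves the others to the usual standard of care. Each choice of prescribed treatments gives a different policy scope. A model-based learner shares information among scopes by searching over, or sampling from, structural causal models (SCMs). For this purpose, Zhang and Bareinboim [15] introduced *canonical* SCMs, which represent a collection $\mathbb C$ of c-factors with

$$d_U=\sum_{\boldsymbol C\in\mathbb C(U)}|\Omega_{Pa(\boldsymbol C)}| \tag{1}$$

states for each exogenous variable $U$. Here $\mathbb C(U)$ consists of the c-components that contain a child of $U$. These numbers set the size of the polynomial programs in their optimistic algorithm and of the prior in their Thompson sampler. They also showed how to make the collection $\mathbb C$ minimal. This leaves open whether the resulting *model* is close to minimal.

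As an example, consider treatments $X_1,\dots,X_h$ followed by an outcome $Y$, with $h\ge2$. Each variable takes $d$ values and may depend on all earlier ones. Consecutive variables are confounded:

$$X_1\leftrightarrow X_2\leftrightarrow\cdots\leftrightarrow X_h\leftrightarrow Y. \tag{2}$$

A single scope needs no confounders at all, because its distribution factorizes by the chain rule. When all scopes are considered together, Eq. (1) assigns order $d^{h+1}$ states to every confounder. We show that the $i$-th confounder needs only $\Theta(d^i)$ states. After adding the single edge $X_1\leftrightarrow Y$, however, *every* confounder needs $d^{h+1}$ states, up to logarithmic factors.

Standard lower-bound methods do not reach this setting. Counting parameters fails, since the parameters could be stored in private noise or in other confounders. Arguments for Bell scenarios and networks [4, 9, 14] use parties that cannot see each other's outputs, so that one party can check another. In Eq. (2), each confounded pair is also joined by an arrow. The later variable sees the claim that it is supposed to check, and it may use the confounder differently for each claim.

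We make three contributions.

1. For sequential diagrams with pairwise confounders, we determine the exponent of $d$ in the number of states that each confounder needs in order to represent all scopes (Thm. 1).
2. We give a compression that lowers the exponent in Eq. (1) whenever it can be lowered for these diagrams (Prop. 1).
3. We prove a rigidity lemma that remains valid when the checking variables see the variable being checked (Lem. 2). It gives the matching lower bound for all remaining confounders (Thm. 2).

Proofs are in Appendix A, and Appendix B discusses earlier work.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ consists of a directed acyclic graph and a simple graph of bidirected edges on the same variables $\boldsymbol V$. Every variable has domain $[d]=\{1,\dots,d\}$, with $d\ge2$. We write $pa(V)$ for the parents of $V$, $Pa(V)=pa(V)\cup\{V\}$, and $Pa(\boldsymbol C)=\bigcup_{V\in\boldsymbol C}Pa(V)$. From now on, *edge*, *neighbor* and *path* refer to the bidirected graph. A *c-component* is a set of variables that is connected in this graph.

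An SCM has one *confounder* $U_e$ for each edge $e$ and one *private noise* for each variable. These exogenous variables are mutually independent. Each $V$ is a function $f_V$ of its parents, its incident confounders and its noise. For an assignment $\boldsymbol v$, let $R_V(\boldsymbol v)$ be the event that $f_V$ returns $v_V$ when its parents are set according to $\boldsymbol v$. The *c-factors* [13] are

$$Q[\boldsymbol C](\boldsymbol v)=P(\boldsymbol c\mid \mathrm{do}(\boldsymbol v\setminus\boldsymbol c))=P\Big(\bigcap_{V\in\boldsymbol C}R_V(\boldsymbol v)\Big).$$

Two SCMs on $\mathcal G$ are *equivalent* if all their c-factors agree. This holds exactly when they give the same distribution under every policy, whichever variables it intervenes on. By inclusion–exclusion (cf. [12]), equivalent SCMs agree on every Boolean combination of the events $R_V(\boldsymbol v)$ for a *single* $\boldsymbol v$.

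We use the following form of the known upper bound.

**Lemma 1** ([11, Prop. 2], [15, Thm. 2]). *Any exogenous variable can be supported on at most $1+\sum_{\boldsymbol C}d^{|Pa(\boldsymbol C)|}$ states by changing only its own distribution, with no change to any c-factor. The sum runs over the c-components containing one of its children.*

Indeed, the vector of these c-factors is an average over the states of that variable, so Carathéodory's theorem applies. We may therefore assume that all exogenous variables are finite and that all their states have positive probability.

## 2 The Size of a Canonical Model

**Definition 1.** The *canonical cardinality* $k(U)$ of a confounder $U$ is the least $k$ such that every SCM on $\mathcal G$ is equivalent to one in which $U$ has at most $k$ states. All other exogenous variables are unrestricted.

**Definition 2.** Write $V\prec W$ if $Pa(V)\subseteq pa(W)$. A c-component is *sequential* if $\prec$ orders it totally. A diagram is sequential if all its c-components are.

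Every complete directed acyclic graph is sequential, whatever its bidirected edges. This covers longitudinal studies with pairwise confounding in which no direct effect is ruled out.

**Definition 3.** In a sequential c-component, a variable is a *fork* if it has at least two later neighbors. The confounder of $A\prec B$ is *branching* if there is a path

$$A=A_0\succ A_1\succ\cdots\succ A_r,\qquad r\ge0,$$

that ends at a fork. Otherwise it is *serial*.

One pass through the variables in increasing order classifies all confounders.

**Theorem 1.** *For every sequential diagram $\mathcal G$ there are constants $c,C>0$ with the following property. Let $U$ confound $A\prec B$, and let $\boldsymbol D$ be the maximal c-component containing them.*

1. *If $U$ is serial, then $(d-1)\,d^{|pa(A)|}<k(U)\le C\,d^{|Pa(A)|}$.*
2. *If $U$ is branching, then $c\,(d/\log d)^{|Pa(\boldsymbol D)|}\le k(U)\le C\,d^{|Pa(\boldsymbol D)|}$.*

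*Every SCM is equivalent to one that meets all the upper bounds simultaneously.*

The diagram in Eq. (2) has no fork. Adding $X_1\leftrightarrow Y$ makes $X_1$ a fork, which can be reached backwards from every treatment. This gives the claims in the introduction.

The reduction procedure of [15] never removes $\boldsymbol D$ from the collection, so its exponent is always $|Pa(\boldsymbol D)|$. By Thm. 1, that exponent is optimal exactly for the branching confounders. The lower bounds also hold for models without zero probabilities.

**Corollary 1.** *If $k<k(U)$, there are an SCM with strictly positive c-factors and a number $\zeta>0$ such that every SCM with $|\Omega_U|\le k$ differs from it by at least $\zeta$ in some c-factor entry.*

Thus a model class or prior with fewer states than the lower bounds of Thm. 1 is misspecified for some positive environment.

### 2.1 Compressing Serial Confounders

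In an experiment, $B$ receives one value of $A$, and the only relevant question about $A$'s mechanism is whether it would have produced that value. If no fork lies behind $A$, the answer depends on $U$ through a summary whose range does not grow with $d$. The variable $B$ can simulate everything else with private noise.

**Proposition 1.** *Every SCM on a sequential diagram is equivalent to one in which each serial confounder has $O(d^{|Pa(A)|})$ states, where $A$ is its earlier child.*

## 3 Lower Bounds for Branching Confounders

The lower bound needs only one c-component to be sequential.

**Theorem 2.** *Let $\boldsymbol C$ be a sequential c-component of any diagram with pairwise confounders, and let $U$ be branching within $\boldsymbol C$. There is an SCM $M$ such that every SCM agreeing with $M$ on the c-factors of all subsets of $\boldsymbol C$ has*

$$|\Omega_U|\ge c\,(d/\log d)^{|Pa(\boldsymbol C)|},$$

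*where $c>0$ depends only on the diagram.*

### 3.1 Rigid Tables

View the mechanism of a fork as a table whose row and column are two of its confounders. For each output, a later neighbor can report whether its own confounder permits that output. Reports about different outputs are never observed together. They reveal only how many rows and how many columns can produce each output. We show that this information already determines the structure we need, once the table is suitably enlarged.

**Definition 4.** A *table* consists of:

- finite sets $\Lambda$ of rows and $\Xi$ of columns, each with positive probability weights;
- a nonempty list of partitions of $\Lambda$, and one of partitions of $\Xi$;
- a list of *exceptions* $\phi\times\psi$, where $\phi$ is a cell of a listed row partition and $\psi$ is a cell of a listed column partition;
- a surjection $\alpha:\Xi\to[m]$.

A pair in $\Lambda\times\Xi$ is *open* if it lies in no exception. The *size* of the table is $m$ plus the number of partitions, distinct cells and exceptions.

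Appendix A.2 adds auxiliary rows and columns and defines a function $g(\rho,\xi)$ on the enlarged table. The row $\rho$ and column $\xi$ are independent. Each is an original one with probability $\varepsilon$, in which case it follows the original weights. The function has these properties.

- It has $O(\text{size})$ values, which include $[m]$. Each value $c$ occurs only inside a designated rectangle $F_c\times G_c$.
- On $\Lambda\times\Xi$, it equals $\alpha(\xi)$ at open pairs and lies outside $[m]$ elsewhere.
- For $a\in[m]$, we have $F_a\supsetneq\Lambda$ and $G_a\cap\Xi=\alpha^{-1}(a)\subsetneq G_a$. Outside $\Lambda\times\Xi$, $g=a$ exactly on $F_a\times G_a$.

Now let $g'$ be a function of independent finite random variables $\rho',\xi',\omega'$. Let $F'_c$ and $G'_c$ be the sets of states of $\rho'$ and $\xi'$ at which $g'=c$ is possible. We call $g'$ an *imitation* if it has the same distribution as $g$ and

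$$P(F'_c)\le P(F_c),\qquad P(G'_c)\le P(G_c)\qquad\text{for every value }c. \tag{3}$$

**Lemma 2.** *For each table and all sufficiently small $\varepsilon$, every imitation has the following structure.*

*(a) There are sets $\Lambda'$ and $\Xi'$ of states of $\rho'$ and $\xi'$, each of probability $\varepsilon$. Every row cell $\phi$ has an image $\phi'\subseteq\Lambda'$ of the same probability, and the images of each listed row partition form a partition of $\Lambda'$. The same holds for columns. There is also a map $\alpha':\Xi'\to[m]$ distributed as $\alpha$.*

*(b) On $\Lambda'\times\Xi'$, the only value in $[m]$ that $g'$ can take is $\alpha'(\xi')$. It takes this value surely at open pairs, meaning pairs in no image $\phi'\times\psi'$ of an exception.*

*(c) For $a\in[m]$, equality holds in Eq. (3), $F'_a\supseteq\Lambda'$, and $G'_a\cap\Xi'=\alpha'^{-1}(a)$. Outside $\Lambda'\times\Xi'$, $g'=a$ exactly on $F'_a\times G'_a$.*

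Two-cell partitions attach bits to the states of an unknown confounder. A variable with only $d$ values can therefore attach words of any length $O(\log d)$. To prove Thm. 2, we use the many contexts of the last variable in $\boldsymbol C$ to show that all these words must occur.

## 4 Conclusions

For sequential diagrams with pairwise confounders, we determined the exponent of the exogenous cardinality needed to represent all policy scopes exactly. Serial confounders can be compressed below Eq. (1). For branching confounders, Eq. (1) is optimal up to logarithmic factors.

The classification does not cover confounders with more than two children, c-components with exclusion restrictions, or arbitrary subfamilies of scopes. The constants are not optimized, and the gap $\zeta$ in Cor. 1 may be very small. In particular, we do not rule out smaller approximate models.

## References

[1] M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. Preprint, 2024.

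[2] A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA*, 1997.

[3] C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[4] J. M. Donohue and E. Wolfe. Identifying nonconvexity in the sets of limited-dimension quantum correlations. *Physical Review A*, 2015.

[5] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 2016.

[6] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.

[7] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.

[8] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[9] M.-O. Renou and S. Beigi. Network nonlocality via rigidity of token-counting and color-matching. arXiv:2202.00905, 2022.

[10] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner. Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287, 2019.

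[11] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. arXiv:1709.00707, 2017.

[12] J. Tian, C. Kang, and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. *AAAI*, 2006.

[13] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[14] Y. Uchibori, A. Zheng, A. Anshu, and J. Sikora. Randomness compression in communication networks. arXiv:2603.13197, 2026.

[15] J. Zhang and E. Bareinboim. Online reinforcement learning for mixed policy scopes. *NeurIPS*, 2022.

[16] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## A Proofs

### A.1 Serial Confounders and the Main Theorem

*Proof of Prop. 1.* Process the serial edges $e=\{A,B\}$, with $A\prec B$, in increasing order of $A$. For each we construct a summary $s_e(\boldsymbol v_{Pa(A)},U_e)$ with at most $b_e$ values, where $b_e$ depends only on $\mathcal G$. We also modify $B$ so that it reads $U_e$ only through this summary.

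Since $A$ is not a fork, every other edge $e'$ at $A$ leads to an earlier variable. It is serial and has already been processed. Move the private noise of $A$ into $U_e$. Then $A$ is a deterministic function of its parents, of $U_e$, and of the summaries $s_{e'}$. Let $s_e$ be the set of tuples $(s_{e'})_{e'}$ for which $A$ returns $v_A$. It has at most $b_e=2^{\prod_{e'}b_{e'}}$ values.

The variable $B$ can compute $s_e$, because $Pa(A)\subseteq pa(B)$. Let it use private noise to draw $\tilde U_e$ from the conditional distribution of $U_e$ given $s_e$, and then run its old mechanism on $\tilde U_e$. For fixed $\boldsymbol v$, the event $R_A(\boldsymbol v)$ depends on $U_e$ only through $s_e$. The pairs $(s_e,U_e)$ and $(s_e,\tilde U_e)$ have the same distribution and are independent of the other original exogenous variables. So all c-factors are preserved.

At the end, the c-factors depend on the distribution of a serial $U_e$ only through the marginal distributions of its $d^{|Pa(A)|}$ summaries. Carathéodory's theorem preserves these marginals on at most $1+b_ed^{|Pa(A)|}$ states. ∎

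*Proof of Thm. 1.* For the upper bounds, apply Prop. 1 and then apply Lem. 1 to each branching confounder. The lower bound in part 2 is Thm. 2, which is proved in Appendix A.4.

For the lower bound in part 1, let $U$ contain an independent value $A_y\sim p_y$ for every assignment $y$ of $pa(A)$. Choose the distributions so that $1$ and the numbers $p_y(a)$, $a<d$, are linearly independent over $\mathbb Q$. Let $A$ return $A_y$, and let $B$ return $1$ exactly when its parent $A$ has the value $A_y$.

When $v_B=1$, the events $R_A(\boldsymbol v)$ and $R_B(\boldsymbol v)$ coincide in every equivalent SCM. They are independent given $U$, so they are determined by $U$. Hence $1$ and all the $p_y(a)$ are sums of probabilities of states of $U$. This requires at least $1+(d-1)d^{|pa(A)|}$ states. ∎

*Proof of Cor. 1.* By Lem. 1, the c-factor vectors attainable with $|\Omega_U|\le k$ form a finite union of continuous images of products of simplices. This set is compact. Take an SCM outside it, and let each variable return a uniform value with a sufficiently small probability. ∎

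### A.2 Proof of Lemma 2

**Construction.** A *token* $c$ is one of the following, with an associated pair of sets $(\Lambda_c,\Xi_c)$:

| Token | $(\Lambda_c,\Xi_c)$ |
|---|---|
| a row cell $\phi$ | $(\phi,\emptyset)$ |
| a column cell $\psi$ | $(\emptyset,\psi)$ |
| an exception $\phi\times\psi$ | $(\phi,\psi)$ |
| an element $a\in[m]$ | $(\Lambda,\alpha^{-1}(a))$ |

An auxiliary column is a pair $(S,b)$, where $b\in\mathbb Z_7$ and $S$ is one of these sets of tokens:

- the empty set or a singleton;
- the cells of a listed row partition;
- for each exception $\phi\times\psi$, the cells of one listed partition containing $\phi$, with the exception in place of $\phi$.

Auxiliary rows are defined symmetrically, with the additional choice $S=[m]$. The tokens of an auxiliary column have disjoint sets $\Lambda_c$, and those of an auxiliary row have disjoint sets $\Xi_c$. An auxiliary row and an auxiliary column share at most one token.

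For a token $c$, let $F_c$ consist of $\Lambda_c$ and the auxiliary rows containing $c$. Define $G_c$ likewise. On $\Lambda\times\Xi$, let $g$ be $\alpha(\xi)$ at an open pair and the first applicable exception otherwise.

Any other pair lies in at most one token rectangle $F_c\times G_c$. If there is one, put $g=c$. If there is none, let $g$ be the *name* of the auxiliary row or column of the pair. When both are auxiliary, use the column's name if $b_{\rm row}-b_{\rm column}\in\{1,2,4\}$, and the row's name otherwise. A name $c$ occupies part of a single row or column, and we take $F_c\times G_c$ to be exactly that set. There are $O(\text{size})$ values in all.

Any two translates of $\{1,2,4\}$ in $\mathbb Z_7$ intersect, and so do any two translates of its complement. Using the auxiliary rows and columns with $|S|\le1$, we obtain the following facts and their transposes.

- Every value occurs in some auxiliary row.
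- Any two column names occur in a common auxiliary row.
- The name of a column $(S,b)$ and any token outside $S$ occur in a common auxiliary row.

Let $\Delta$ be an integer larger than the number of values. Give the $j$-th auxiliary row a probability proportional to $\Delta^j$, with total $1-\varepsilon$, and do the same for columns. Write $p_c=P(F_c)$ and $q_c=P(G_c)$. Implicit constants below depend only on the table.

**Step 1: each auxiliary row contributes one possible value.** Fix an imitation. Let $\mathrm{Val}(\rho')=\{c:\rho'\in F'_c\}$, and define $\mathrm{Val}(\xi')$ likewise. The number $\nu(\rho',\xi')=|\mathrm{Val}(\rho')\cap\mathrm{Val}(\xi')|$ is at least one. By Eq. (3),

$$\sum_{c\in\mathrm{Val}(\rho')}q_c\ \ge\ \sum_{c\in\mathrm{Val}(\rho')}P(G'_c)=\mathbb E_{\xi'}\,\nu(\rho',\xi')\ \ge\ 1. \tag{4}$$

Call $\rho'$ *exact* if the left side equals one. In that case $\nu(\rho',\cdot)\equiv1$, and $P(G'_c)=q_c$ for all $c\in\mathrm{Val}(\rho')$. Exact columns are defined symmetrically.

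The rectangles $F_c\times G_c$ overlap only inside $\Lambda\times\Xi$. So the mean of the left side of Eq. (4) is at most $\sum_cp_cq_c\le1+\Delta\varepsilon^2$. Its excess over one is one of finitely many affine functions of $\varepsilon$, so a positive excess is $\Omega(\varepsilon)$. Exact rows therefore have probability $1-O(\varepsilon)$. It follows that $\mathbb E_{\rho'}\nu(\rho',\xi')=1+O(\varepsilon)$ for *every* column $\xi'$.

Also, $P(F'_c)\,q_c\ge P(g=c)\ge p_cq_c-\varepsilon^2$ and $q_c=\Omega(1)$, so $P(F'_c)=p_c-O(\varepsilon^2)$. Hence $\sum_{c\in\mathrm{Val}(\xi')}p_c=1+O(\varepsilon)$ for every $\xi'$.

Let $n_j<\Delta$ count the values in $\mathrm{Val}(\xi')$ that occur in the $j$-th auxiliary row. The integer $\sum_j(n_j-1)\Delta^j$ is $O(\varepsilon)$, so it is zero. By uniqueness of expansions in base $\Delta$:

> (∗) For every $\xi'$ and every auxiliary row, exactly one value of that row belongs to $\mathrm{Val}(\xi')$.

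The transposed statement has the same proof.

**Step 2: auxiliary rows and columns are reproduced.** A name $c$ satisfies $P(g=c)=p_cq_c$, which forces equality in Eq. (3). Call $\xi'$ a *copy* of an auxiliary column if that column's name is in $\mathrm{Val}(\xi')$. By (∗), different columns have disjoint sets of copies, and each set has the probability of its column. Let $\Xi'$ consist of the remaining states, so that $P(\Xi')=\varepsilon$. Define copies of rows and $\Lambda'$ symmetrically.

Let $\xi'$ be a copy of $(S,b)$. By (∗), $\mathrm{Val}(\xi')$ contains no other column name and no token outside $S$. Consider the sum $\sum_{c\in\mathrm{Val}(\xi')}p_c$, which is at least one. The auxiliary rows contribute exactly $1-\varepsilon$ to it. The rows of $\Lambda$ contribute only through the tokens in $S$ and the column's own name, whose row sets partition $\Lambda$.

Therefore $\xi'$ is exact, and $\mathrm{Val}(\xi')$ contains every $c\in S$ with $\Lambda_c\ne\emptyset$. In particular, every token with $\Lambda_c\neq\emptyset$ has $P(F'_c)=p_c$. The transposed statements also hold.

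**Step 3: the remaining rows and columns.** Put $\phi'=F'_\phi\cap\Lambda'$. Outside $\Lambda'$, the set $F'_\phi$ contains only copies of rows that contain $\phi$. Thus $\phi'$ has at least the probability of $\phi$. The images of the cells of a listed partition are disjoint by (∗), so they partition $\Lambda'$ with exactly the right probabilities. The same argument applies to column cells and to the sets $G'_a\cap\Xi'$, which define $\alpha'$. This proves (a).

For a row cell $\phi$, copies of auxiliary columns already account for probability $q_\phi$ in $G'_\phi$. So $g'\ne\phi$ on $\Xi'$. Similarly, $g'$ is never a column cell on $\Lambda'$. Names do not occur on $\Lambda'\times\Xi'$. If the exception $\phi\times\psi$ is possible at $\rho'\in\Lambda'$, then (∗) excludes the other cells of its partition, so $\rho'\in\phi'$. The same holds for columns. This proves (b).

Finally, $F'_a$ has probability $p_a$, and outside $\Lambda'$ it contains only copies of rows containing $a$. Hence it contains $\Lambda'$. Every copy is exact, so $\nu=1$ outside $\Lambda'\times\Xi'$. This proves (c). ∎

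### A.3 Two Tables

Let $m$ and $N\ge2$ be powers of two with $\log N=O(\log m)$. We identify integers with their binary words.

To *record* a union of cells of a listed partition, we also list the partition in which those cells are merged. By Lem. 2(a), the image of the union is then the union of the images.

A $[0,1]$-valued function $e(\xi')$ *matches* a set $E$ of columns at $a$ if

$$\mathbb E[e]=P(E),\qquad \mathbb E[e\,\mathbb 1\{g'=a\}]=P(E,\ g=a).$$

Matching of row sets is defined in the same way.

**The rank table.** Put $K=mN=2^\ell$ and $\delta=1/(4K)$. The columns are $z\in\{0,\dots,K-1\}$, with uniform weights and $\alpha(z)=1+\lfloor z/N\rfloor$. There are two kinds of rows, with weights normalized by a constant $\gamma$.

- A *position* $i\in\{0,\dots,\ell-1\}$ has weight $\gamma2^i$. It is open with $z$ if $z_i=1$.
- A *word* $\sigma\in\{0,\dots,K-1\}$ has weight $\gamma\delta/K$. It is open with $z$ if $\sigma=z$.

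The exceptions are $\{i\}\times\{z_i=0\}$ and $\{\sigma_i=b\}\times\{z_i=1-b\}$. For each $i$, list the row partition into the single positions and the two sets $\{\sigma_i=b\}$. For each pair $i,j$, list the column partition by $(z_i,z_j)$, and record in it the sets determined by either bit. The size is $m+O(\ell^2)$.

In an imitation, each $\xi'\in\Xi'$ thus has a word $t$ whose bits are uniform and pairwise independent. Each $\rho'\in\Lambda'$ either is a position or has a word $\sigma$, and each bit of $\sigma$ is uniform.

Put $z_{a,s}=(a-1)N+s$ and $E_{a,s}=G_a\setminus\{z_{a,0},\dots,z_{a,s-1}\}$ for $0\le s\le N$.

**Lemma 3.** *Suppose that, in an imitation of the rank table, every $E_{a,s}$ is matched at $a$ by some function. Then $t$ and $\sigma$ are both uniform, and $\alpha'=\alpha(t)$. On $\Lambda'\times\Xi'$, $g'\in[m]$ exactly at the open pairs.*

*Proof.* Expectations in this proof are conditional on $\xi'\in\Xi'$. Let $p$ be the distribution of $\sigma$, and let $f(\xi')=P(g'\in[m]\mid\xi',\,\rho'\in\Lambda')$. By Lem. 2(b),

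$$f\ge\gamma\,(t+\delta p(t)). \tag{5}$$

For $g$ itself, the corresponding function is $f_0(z)=\gamma(z+\delta/K)$.

Sort each set $\alpha'^{-1}(a)$ by $f$ and divide it into $N$ parts of equal probability, splitting states at random if necessary. Number the parts $z_{a,0},\dots,z_{a,N-1}$ in increasing order. This defines a uniform index $I$ with $\alpha(I)=\alpha'$.

By Lem. 2(c), $P(g'=a\mid\xi')$ vanishes outside $G'_a$. It equals $P(F_a\setminus\Lambda)+\varepsilon f$ on $G'_a\cap\Xi'$, and $P(F_a\setminus\Lambda)+\varepsilon$ on the rest of $G'_a$. Among functions with a given mean, its correlation is largest with the indicator of an upper level set. Comparing with the matching functions, and using $P(g'=a)=P(g=a)$, we obtain

$$\mathbb E[f;\,I<j]\le\mathbb E[f_0(I);\,I<j],\qquad j=1,\dots,K. \tag{6}$$

Sum over $j$ and apply Eq. (5). This gives

$$\mathbb E[(t-I)(K-I)]+\delta\,\mathbb E[(p(t)-1/K)(K-I)]\le0. \tag{7}$$

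The variables $t$ and $I$ have the same first two moments, so the first term equals $\frac12\mathbb E(t-I)^2$. Since $\sigma$ has the same mean as $I$, we have $\mathbb E[(p(I)-1/K)(K-I)]=0$. The second term is therefore at least $-\delta K\,P(t\ne I)=-\frac14P(t\ne I)$.

It follows that $t=I$ and that Eq. (7) is an equality. Then Eqs. (5) and (6) are equalities as well. The first gives the claim about open pairs, and together they give $p\equiv1/K$. ∎

**The parabola table.** Put $N=2^\ell$ and $\eta=1/(2m+4)$. The rows are divided into *levels* $0,\dots,m+1$.

- Level $0$ has weight $\eta$. Its rows are the pairs $(i,j)$ of bit positions, with weights proportional to $2^{i+j}$.
- Each level $w\in[m]$ has weight $\eta$. It has one row for each bit position $i$, with weights proportional to $2^i$.
- Level $m+1$ is a single row carrying the remaining weight.

There are two kinds of columns, each uniformly weighted, and $\alpha$ returns the coordinate $a\in[m]$.

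- *Test columns* $(a,\theta)$, with $\theta\in[m+1]$, have total weight $1-\delta$. They are open with the rows of level at least $\theta$.
- *Word columns* $(a,s)$, with $0\le s<N$, have total weight $\delta$. They are open with a row $(i,j)$ of level $0$ if $s_is_j=1$, and with a row $i$ of level $w\in[m]$ if $s_i=1$. They are not open with level $m+1$.

The constant $\delta$ is chosen sufficiently small in terms of $m$ and $N$, before $\varepsilon$ is chosen.

List the partition into single rows. For each $i,j$, list the column partition by $\theta$ on test columns and by $(s_i,s_j)$ on word columns, and record in it the sets $\{s_i=0\}$ and $\{s_j=0\}$. In one of these partitions, also record the sets $\{\theta>w\}$ and the set of all word columns. Each row then needs at most three exceptions, so the size is $O(m\log m)$.

For $w\in[m+1]$, let $S_{a,w}$ be $F_a$ without the rows of level below $w$. In an imitation, define $S'_{a,w}$ likewise, and let $\Xi'_s$ be the set of word columns whose bits spell $s$.

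**Lemma 4.** *Suppose that, in an imitation of the parabola table, every $S_{a,w}$ is matched at $a$ by some function. Then:*

*(a) Each event $\{g'=a\}$, $a\in[m]$, is determined by $(\rho',\xi')$.*

*(b) The only function matching $S_{a,w}$ at $a$ is the indicator of $S'_{a,w}$.*

*(c) For $a,w\in[m]$ and $0\le s<N$, there are constants $c_0,c_1,c_2$, independent of the imitation, such that*

$$\Phi(\xi')=c_0+c_1P(g'=a\mid\xi')+c_2P(g'=a,\ \rho'\text{ has level }w\mid\xi')$$

*is nonnegative on $G'_a$ and vanishes there exactly on $G'_a\cap\Xi'_s$.*

*Proof.* (a) The columns that are open with a given row form a union of cells of one listed partition. So the open pairs have the same probability as in the original table. By Lem. 2(b) and (c), they account for all the probability of $\{g'\in[m]\}$ inside $\Lambda'\times\Xi'$. Thus $g'\in[m]$ there exactly at the open pairs.

(b) Let $h_a(\rho')=P(g'=a\mid\rho')$. This function vanishes outside $F'_a$ and is maximal on $F'_a\setminus\Lambda'$. On level $w$ it equals

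$$P(G_a\setminus\Xi)+\varepsilon\,(\pi_a(w)+r),\qquad 0\le r\le\delta.$$

Here $\pi_a(w)$ is the probability, given $\Xi'$, of a test column with $\alpha'=a$ and $\theta\le w$. The term $r$ comes from the word columns.

Since $\pi_a$ is nondecreasing, moving mass from $S'_{a,w}$ to its complement increases the integral of $h_a$ by at most $\varepsilon^2\delta$. The existence of a matching function therefore gives

$$D_{a,w}:=P(g'=a,\,S'_{a,w})-P(g=a,\,S_{a,w})\ge-\varepsilon^2\delta.$$

The count of open pairs in (a) gives $\sum_aD_{a,w}=0$. Hence $|D_{a,w}|\le m\varepsilon^2\delta$. Taking differences in $w$ shows that

$$\pi_a(w)=\frac{w}{m(m+1)}+O(\delta),$$

with a constant that depends only on $m$.

For small $\delta$, all values of $h_a$ on $S'_{a,w}$ are thus strictly larger than all its values elsewhere. So the indicator of $S'_{a,w}$ is the unique maximizer of $\mathbb E[e\,h_a]$ among $[0,1]$-valued functions with its mean. In particular $D_{a,w}\ge0$, and hence $D_{a,w}=0$. Every matching function is therefore this maximizer.

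(c) For $\xi'\in G'_a$, put

$$f=\frac{P(g'=a\mid\xi')-P(F_a\setminus\Lambda)}{\varepsilon\eta},\qquad f_w=\frac{P(g'=a,\ \rho'\text{ has level }w\mid\xi')}{\varepsilon\eta}.$$

Let $t_s=s/(N-1)$, and define $\Phi=f-(m+2t_s)f_w+t_s^2$.

On a word column with word $s'$, we have $f=t_{s'}^2+mt_{s'}$ and $f_w=t_{s'}$. Hence $\Phi=(t_{s'}-t_s)^2$. Every other column in $G'_a$ returns $a$ on level $m+1$. There $f\ge m+3$ and $f_w\le1$, so $\Phi\ge1$. ∎

### A.4 Proof of Theorem 2

All variables and paths below lie in $\boldsymbol C$, apart from parents. Confounders with only one child in $\boldsymbol C$ count as private noise. Let $U$ confound $A\prec B$, and let $L$ be the last variable of $\boldsymbol C$. Then $Pa(L)=Pa(\boldsymbol C)$, and we call its size $n$.

We may assume that $d$ is large. Choose a power of two $m=\Theta(d/\log d)$ such that both tables, with

$$N=\tfrac14\,m^{\,n-|Pa(A)|},$$

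have at most $d$ values. Call an assignment $x\in[m]^{Pa(A)}$ a *slice*. We construct $M$ so that every SCM $M'$ agreeing with it has $|\Omega_U|\ge m^{|Pa(A)|}N=m^n/4$.

Variables and confounders that we do not mention are constant in $M$. The symbols $\bot$ and $*$ denote two fixed values larger than $m+1$. We use three kinds of mechanisms.

**Relays.** A *relay* is an interior variable of a path. It returns a uniform element of $[m]$ if its two path confounders are equal, and $*$ otherwise. One end confounder of the path has a prescribed distribution, and the others are uniform on the same set. Conditional on the relays returning any given values in $[m]$, all the path confounders are equal and have the prescribed distribution.

**Checkers.** Suppose that $V$ computes $g(\rho,\xi)$ and shares $\rho$ with a later variable $W$. We make $W$ a *checker* by letting it return $\bot$ exactly when $\rho\notin F_{v_V}$. Otherwise it follows any other rule assigned to it, or returns $*$ if there is none.

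In $M'$, when $v_V=c$, the events that $V$ returns $c$ and that $W$ returns $\bot$ are disjoint. They are also independent given the shared confounder $\rho'$. So $W$ never returns $\bot$ on $F'_c$, which gives $P(F'_c)\le P(F_c)$. If equality holds, $W$ returns $\bot$ exactly outside $F'_c$. Column checkers are defined symmetrically.

**Probes.** Let $X\succ A$, and fix a path from $X$ to $L$. Its variables other than $X$ form the *tail*, which is empty if $X=L$. A *core* is a set of variables off this path with no edge to the tail.

**Lemma 5.** *For each slice $x$, let at most $4N$ events be given, determined in $M$ by the confounders between $X$ and the core. Suppose that, apart from one event, they are nested or pairwise disjoint. Then mechanisms for $X$ and the tail can be chosen with the following property.*

*For each given event $E$, there are an assignment $\boldsymbol v\in[m]^{Pa(L)}$ extending $x$ and, in $M'$, a $[0,1]$-valued function $E'$ of the confounders between $X$ and the core, such that*

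$$\mathbb E_{M'}[E'\,\mathbb 1_H]=P_M(E\cap H) \tag{8}$$

*for every Boolean combination $H$ of the core's events $R_Z(\boldsymbol v)$. The mechanism of $X$ is prescribed only when its parents in $Pa(A)$ have values in $[m]$.*

*Proof.* If $X=L$, divide the events into groups of at most $m$. Assign one group to each of the $4N/m$ extensions of $x$ in $[m]^{pa(L)}$. A group generates a partition with at most $2(m+1)\le d$ parts, and $L$ reports the part. Each $E$ is then a union of outputs of $L$. Let $E'$ be the conditional probability of that union in $M'$, given the core's exogenous variables. No core event depends on $v_L$, so Eq. (8) follows by summation.

If $X\ne L$, index the events by the $4N$ extensions $\boldsymbol v$ of $x$. Let the path confounders be uniform on $[m]^{Pa(L)}$, with relays in between. When $L$ receives $\boldsymbol y$, it returns $y_L$ if its parents agree with $\boldsymbol y$. When $X$ receives $\boldsymbol y$, it returns $y_X$ if the event indexed by $\boldsymbol y$ occurs. In all other cases they return $*$.

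Conditional on all the tail events at $\boldsymbol v$, we have $R_X(\boldsymbol v)=E$ in $M$. In both models, the tail events are independent of the core's exogenous variables. Let $E'$ be the conditional probability of $R_X(\boldsymbol v)$ in $M'$, given the tail events and these variables. ∎

We say that $X$ *probes* the given events. A probing variable can also serve as a column checker for some $V\in Pa(A)$. It uses the checker rule when $v_V\notin[m]$. When $v_V=a\in[m]$, it probes $G_a$. Eq. (8) then gives a function of $\xi'$ that has mean $P(G_a)$ and equals one on $G'_a$, which is the required bound.

The last tool combines the states found in different slices.

**Lemma 6.** *Suppose that, for each $j\in[J]$, there are $K$ disjoint sets of states of $U$ with probabilities in $[c\tau^j,C\tau^j]$. If $\tau<c/(CJK)$, then $U$ has at least $JK$ states.*

*Proof.* Otherwise each set contains a state with probability greater than $c\tau^j/(JK)>C\tau^{j+1}$ and at most $C\tau^j$. These $JK$ states are distinct. ∎

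In each of the four cases below, $c$ and $C$ will not depend on $\tau$, so we can choose $\tau$ last.

**Case 1: some path from $A$ to $L$ avoids $B$.** Take a shortest such path, and let $X$ be its first variable later than $A$. The variables before $X$ form the core, and those after it form the tail. The core variables other than $A$ are earlier than $A$, and we make them relays.

Enumerate the assignments $y\in[m]^{pa(A)}$ by $j=1,2,\dots$. For each $y$, take an independent row and column of the rank table with $\varepsilon=\tau^j$. Store the rows in $U$ and the columns in the first confounder of the path. In context $y$:

- $A$ computes the corresponding $g$;
- $B$ checks its row;
- $X$ checks the relayed column, and probes the sets $E_{a,s}$ in slice $(y,a)$.

Fix $y$ and condition on the relay events, which do not depend on the value of $A$. The path has no chords. So in $M'$, the variable $U$, the first path confounder $\xi'$ and the remaining inputs of $A$ are still independent. Moreover, $A$'s output is independent of $X$'s reports given $\xi'$.

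The checker argument therefore bounds the column sets under this conditioning. The row bounds hold unconditionally, and conditioning can only shrink the sets $F'_c$. Thus $A$'s mechanism is an imitation. Averaging the probe functions given $\xi'$ yields functions that match the sets $E_{a,s}$.

By Lem. 3, the $K=mN$ words $\sigma$ define disjoint sets of states of $U$, each with probability $\tau^j\gamma\delta/K$. Lem. 6 completes this case.

**Setup for the remaining cases.** Now either $B=L$, or $B$ separates $A$ from $L$. We use $X=B$, with any path from $B$ to $L$. Any set of variables reachable from $A$ without passing through $B$ is a core.

Choose a shortest descending path $A=A_0\succ\cdots\succ A_r=V$ to a fork. None of $A_1,\dots,A_{r-1}$ is a neighbor of $B$, since such a variable would itself be a fork.

**Case 2: $r=0$.** Here $A$ has a later neighbor $W\ne B$. Use the tables of Case 1, with the columns stored in $U$ and the rows in the confounder of $A$ and $W$. Let $W$ check the rows. Let $B$ check the columns and probe the sets $E_{a,s}$, with core $\{A\}$. By Lem. 3, the words $t$ define $K$ disjoint sets of states of $U$, each with probability $\tau^j/K$. Lem. 6 applies again.

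**Setup for $r\ge1$.** Enumerate the slices $x$ by $j=1,2,\dots$, and write $\tau_x=\tau^j$. In $M$, let $U$ equal $(x,s)$ with probability $\tau_x$ for each $0\le s<N$. One further state carries the remaining probability.

The variable $V$ computes a table with a fixed small $\varepsilon$. The variables $A_{r-1},\dots,A_1$ relay one coordinate of this table to $A$. The variable $A_{r-1}$, which is $A$ itself if $r=1$, also checks that coordinate.

The variable $A$ returns $x_A$ if $U=(x,s)$, the slice $x$ agrees with its parents, and the relayed coordinate passes a test specified below. Otherwise it returns a value outside $[m]$.

In slice $x$, one of the events probed by $B$ is $\{U=(x,s)\text{ for some }s\}$. In $M$, this event contains $R_A(x)$. By Eq. (8) and the checker argument,

$$P_{M'}\big(\{u:P(R_A(x)\mid u)>0\}\big)\le N\tau_x. \tag{9}$$

It remains to find $N$ disjoint subsets of this set, each with probability at least $c\tau_x$. Fix $x$ and put $a=x_V$. We apply Lems. 2–4 to the mechanism of $V$ at the parent values given by $x$. Their hypotheses for the other values of $a$ come from other slices with the same parent values.

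**Case 3: $r\ge1$, and $V$ is a neighbor of $B$.** Use the rank table. Its row is the relayed coordinate, and its column is shared by $V$ and $B$. The test at $A$ is $g(\rho,z_{a,s})=a$. Put

$$Z_s=\{\xi=z_{a,s},\ U=(x,s)\}.$$

Let $B$ check the columns and probe the chain formed by the events $E_{a,s}$ and $E_{a,s+1}\cup Z_s$. The core is $\{A_0,\dots,A_r\}$. Lem. 3 applies, and the probe functions depend only on $(\xi',u)$.

By Lem. 3, $h(\xi')=P(g'=a\mid\xi')$ has the same distribution as in $M$. It is zero outside $G'_a$, is positive and strictly increasing along the words $z_{a,0},\dots,z_{a,N-1}$, and is larger still on $G'_a\setminus\Xi'$.

Let $h_s$ be its value at $z_{a,s}$. By Eq. (8), the probe function $E'$ of $E_{a,s+1}\cup Z_s$ satisfies

$$\mathbb E[E'\,(h-h_s)]=\mathbb E[(h-h_s)_+].$$

So $E'=1$ where $h>h_s$, and $E'=0$ where $h<h_s$. The same argument, with a threshold slightly above $h_s$, shows that the probe function of $E_{a,s+1}$ is $\mathbb 1\{h>h_s\}$. The difference $Z'_s$ of these two functions is therefore nonnegative and supported on $\{t=z_{a,s}\}$. It satisfies Eq. (8) with $E=Z_s$.

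Let $\Gamma$ be the intersection of the events $R_{A_i}(x)$ for $0<i<r$. In $M$, the events $R_A(x)$ and $R_V(x)$ coincide on $Z_s\cap\Gamma$. Apply Eq. (8) to the intersection of $\Gamma$ with their symmetric difference. Whenever $Z'_s(\xi',u)>0$, we obtain

$$P_{M'}(\Gamma\cap R_A(x)\mid u)=P_{M'}(\Gamma\cap R_V(x)\mid\xi'). \tag{10}$$

By Lem. 3, the event $R_V(x)$ is the same set of rows for all columns with word $z_{a,s}$. So the right side of Eq. (10) is a constant $\lambda_s$. By Eq. (8), $\lambda_s=P_M(\Gamma\cap R_V(x)\mid Z_s)$. This is a positive multiple of $h_s$, with a factor that does not depend on $s$.

The numbers $\lambda_s$ are thus positive and distinct. Hence the sets $\{u:P_{M'}(\Gamma\cap R_A(x)\mid u)=\lambda_s\}$ are disjoint and lie in the set of Eq. (9). Each has probability at least $\tau_x$, because $\mathbb E[Z'_s]=\tau_xP(t=z_{a,s})$. Lem. 6 completes this case.

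**Case 4: $r\ge1$, and $V$ is not a neighbor of $B$.** The fork $V$ has a later neighbor $W\notin\{A_{r-1},B\}$. By minimality of $r$, $W$ is off the descending path.

Use the parabola table. Its column is the relayed coordinate, and its row is shared by $V$ and $W$. The test at $A$ is that the column is the word column $(a,s)$. The variable $W$ checks the row. When the check passes, it reports the row's level, using $*$ for level $0$ and $m+1$ for auxiliary rows. The variable $B$ probes the disjoint events $\{U=(x,s)\}$, with core $\{A_0,\dots,A_r,W\}$.

Consider any context of $W$ in which $V$ has the value $a$ and $pa(V)$ has the values fixed above. In $M'$, the conditional probability given $\rho'$ that $W$ returns a value in $\{w,\dots,m+1\}$ matches $S_{a,w}$. By Lem. 4(b), $W$ returns $w\in[m]$ exactly when $\rho'$ has level $w$.

Fix $s$, and let $\boldsymbol v$ and $E'$ be the assignment and function for the probe of $\{U=(x,s)\}$. Let $\Gamma$ now be the intersection of the events $R_{A_i}(x)$ for $0\le i<r$. Take $\Phi$ from Lem. 4(c) with $w=v_W$.

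In $M'$, the events $R_V(\boldsymbol v)$ and $R_W(\boldsymbol v)$ are determined by $(\rho',\xi')$, and $\rho'$ is independent of $(E',\Gamma,\xi')$. So Eq. (8) determines $\mathbb E[E'\,\mathbb 1_\Gamma\,\Phi(\xi')]$. In $M$, the event $\{U=(x,s)\}\cap\Gamma$ forces the column $(a,s)$, at which $\Phi$ vanishes. Therefore

$$\mathbb E_{M'}[E'\,\mathbb 1_\Gamma\,\Phi(\xi')]=0,\qquad \mathbb E_{M'}[E'\,\mathbb 1_\Gamma]\ge c\,\tau_x, \tag{11}$$

where $c>0$ depends only on the table, on $\varepsilon$ and on $r$.

If $B$ and $W$ share a confounder, it is independent of $(U,\Gamma,\xi')$. Averaging over it, we may take $E'$ in Eq. (11) to be a function of $u$ alone. By Lem. 2(c), the bound given by the checker $A_{r-1}$ is tight. So $\Gamma$ implies $\xi'\in G'_a$, where $\Phi\ge0$.

Let $T_s$ be the set of states $u$ at which $\Gamma$ is possible and always implies $\xi'\in\Xi'_s$. By Eq. (11), $P(T_s)\ge c\tau_x$. The event $\Gamma$ does not depend on $s$, so the sets $T_s$ are disjoint. They lie in the set of Eq. (9), and Lem. 6 completes the proof. ∎

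## B Related Work on Exogenous Cardinalities

Finite response types were used by Balke and Pearl [2], and Evans [6] extended them to geared graphs. Rosset, Gisin and Wolfe [11] proved the Carathéodory bound for networks and asked how far it can be improved. Zhang, Tian and Bareinboim [16] treated counterfactual distributions. Zhang and Bareinboim [15] treated collections of c-factors, and theirs is the closest work to this one. All these results are upper bounds.

Lower bounds on shared randomness in Bell scenarios appear in [4, 14], where parties do not see each other's outputs. Ansanelli, Wolfe and Spekkens [1] characterize the latent structures that interventions can distinguish. Their question concerns whether a confounder is present, while Thm. 1 concerns how large it must be.

Several ingredients of the proofs are borrowed.

- Resampling a confounder at a better-informed child underlies the reductions of Evans [5]. Prop. 1 applies it to summaries of bounded size.
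- Rigidity of classical sources was developed by Renou and Beigi [9]. The product bound used in Lem. 2 is an elementary case of Finner's inequality, whose use in networks is studied in [10].
- Covering the inequality of two words by bitwise rectangles is standard in communication complexity [8].
- Identifying a threshold event from its mean and one correlation is the Neyman–Pearson argument, in the form used by Chow [3].
- Mapping binary words to a parabola through linear and quadratic forms is a known way to obtain polygons with exponentially many vertices; see [7].

To our knowledge, the fork criterion and the rigidity of tables under one-output-at-a-time checks are new.
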